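# Global non-local means denoising of bounded images: the exact worst-case oracle rate, and convergence without an oracle

Claude

*Autonomous unpublished manuscript*

**Abstract** Global denoising shrinks a noisy image in the eigenbasis of a symmetrized non-local means filter. Houdard, Almansa and Delon proved that its oracle error vanishes as the number $N$ of pixels grows, with a guaranteed rate of at best $N^{-1/2}$. They assume that the coefficients of the image decay and that the basis is independent of the noise. We remove both assumptions for the Gaussian patch kernel with fixed bandwidth, under white Gaussian noise and periodic boundary conditions.

When the filter is built on the clean image with patches of fixed size $d$, bounded mean energy suffices for convergence. Over images with values in $[0,1]$, the worst-case oracle error has exact order $N^{-1}(\log N/\log\log N)^d$. For such images we then dispense with all oracles. A spectral truncation of the filter built on noisy patches without their central pixel is as accurate as the best function of these patches, up to $O((\log N)^{2d+1}/N)$. With slowly growing patches, its error vanishes on a $[0,1]$-valued stationary field if and only if the error of some estimator does.

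**Keywords** Global denoising · Diagonal estimation · Non-local means · Sinkhorn scaling · Asymptotic risk

## 1 Introduction

We wish to recover an image $\mathbf u$ with $N$ pixels from

$$\tilde{\mathbf u}=\mathbf u+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_N),$$

and we judge an estimator by $\mathrm{MSE}(\hat{\mathbf u}|\mathbf u)=\frac1N\mathbb E\|\hat{\mathbf u}-\mathbf u\|^2$.

Transform methods [8,14] exploit sparsity in a fixed basis, while patch methods such as non-local means (NLM) [5] exploit repetition. A larger image offers more repetitions, so one may hope for an error that vanishes with $N$. Levin et al. [13] showed that this is impossible for some natural image models. Talebi and Milanfar [20,21] nevertheless argued that it does happen, given an oracle, for *global denoising*. This is the diagonal estimator

$$\hat{\mathbf u}=\sum_j\lambda_j\langle\tilde{\mathbf u},V_j\rangle V_j, \tag{1}$$

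where $(V_j)$ is an orthonormal eigenbasis of a symmetrized filter $W$, typically NLM.

Houdard, Almansa and Delon [10] made the claim precise. They distinguish the $W$-oracle, which builds $W$ from $\mathbf u$, from the $\lambda$-oracle, which selects the best $\lambda_j$. Their Theorem 2 assumes that $\|\mathbf u\|\asymp\sqrt N$ and that $b_j=\langle\mathbf u,V_j\rangle$ satisfies

$$|b_j|\le CN^\gamma j^{-\alpha},\qquad \tfrac12\le\gamma<1,\quad \alpha>\gamma. \tag{2}$$

It concludes that the oracle error tends to zero, and the rate obtained is at best $N^{-1/2}$. The classical computation for weak $\ell^p$ balls [14] sharpens this rate to $N^{\gamma/\alpha-1}$, but still requires (2). For the NLM basis, (2) is supported in [10] by numerical fits only. Two questions remain:

1. Which images satisfy (2) in the oracle NLM basis, and what is the true rate?
2. When does the error of global denoising vanish if no oracle is available?

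We answer both for the Gaussian kernel and images with values in $[0,1]$.

Theorem 1 treats a fixed patch size $d$. It shows that *every* such image satisfies (2), with $\gamma=\frac12$ and every $\alpha$. The worst-case oracle error has exact order $N^{-1}(\log N/\log\log N)^d$. Unlike the theorem of [10], this is specific to the NLM basis; for arbitrary bases some hypothesis is unavoidable.

Theorem 2 concerns an estimator of the form (1) that uses neither $\mathbf u$ nor $\sigma$. It determines its error on every image up to a uniform $o(1)$, for patches of up to $\log N/(3\log\log N)$ pixels. This gives a necessary and sufficient condition for convergence. With growing patches on a stationary field, it is the weakest condition possible for any estimator, and a randomized variant attains the Bayes error even when that error is positive.

Several earlier results are close to ours. Buades, Coll and Morel [5] proved that NLM converges, on stationary mixing fields, to the conditional mean given a punctured patch. Denoisers that compete with the best sliding-window rule were built by channel inversion in [22,19]. Nearly parametric regret is known for likelihood-based empirical Bayes with independent observations [17,6]. The existence of a universal denoiser is therefore not new. Our contribution is that spectral truncation of the NLM filter has this property, with explicit bounds.

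Eigenvalue bounds for Gaussian kernel matrices, and the sharp worst-case effective dimension, are also known [3,1,11]. Belkin [3] deduces coefficient decay for functions in the reproducing kernel space. Here the kernel is rescaled in a data-dependent way, and we need both upper and lower bounds on the coefficients of the image itself. The space of the rescaled kernel was studied by Lavenant et al. [12], and the linear case of our Proposition 1 is closely related to their computation for translations.

Section 2 sets up the filters and proves two spectral estimates. Section 3 contains the main results, and Section 4 examines some specific cases. The lower bound of Theorem 1 is proved in Appendix A.

## 2 Global filtering with a Gaussian kernel

### 2.1 A reminder on diagonal estimation

Images are defined on $\Omega=(\mathbb Z/n\mathbb Z)^2$, with $N=n^2$. We write $\ell=\log N$. If $V$ and $\lambda$ are deterministic, the error of (1) is

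$$\frac1N\sum_j\big((1-\lambda_j)^2b_j^2+\sigma^2\lambda_j^2\big). \tag{3}$$

Its minimum over $\lambda$ is the oracle error studied in [10]:

$$\mathrm{MSE}^\star=\frac{\sigma^2}N\sum_j\frac{b_j^2}{\sigma^2+b_j^2}\le\frac{\sigma}{2N}\|\mathbf b\|_1. \tag{4}$$

### 2.2 The symmetrized filter and its spectrum

A patch shape $S$ is either a square $S_r=\{-r,\dots,r\}^2$ or a punctured square $S_r^\circ=S_r\setminus\{0\}$, with $2r+1<n$. We put $d=|S|$ and $P_i\mathbf v=(v_{i+s})_{s\in S}$. Fix $h>0$. For an image $\mathbf v$ with patches $x_i=P_i\mathbf v$, the symmetrized NLM filter $W=W(\mathbf v,S)$ is

$$W_{ij}=a_ia_je^{-|x_i-x_j|^2/2h^2}=c_ic_je^{x_i\cdot x_j/h^2},$$

where the $a_i>0$ are the unique numbers for which all rows sum to one [18,15], and $c_i=a_ie^{-|x_i|^2/2h^2}$.

Let $1=\mu_1\ge\dots\ge\mu_N\ge0$ be the eigenvalues of $W$, and $(V_j)$ a corresponding orthonormal eigenbasis. Let $\Pi_\tau$ be the projector on the eigenvalues larger than $\tau$. Set $\|\mathbf f\|_W^2=\sum_j|\langle V_j,\mathbf f\rangle|^2/\mu_j$, with $0/0=0$. Then

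$$\|(I-\Pi_\tau)\mathbf f\|^2\le\tau\|\mathbf f\|_W^2. \tag{5}$$

The row normalization forces Fourier modes and coordinates of the patches to have bounded norm, whatever the image.

**Proposition 1** *Let $\mathbf e_\omega=(e^{\mathrm i\omega\cdot x_i})_i$ for $\omega\in\mathbb R^d$, and let $\boldsymbol\xi=(x_{i,s})_i$ for some $s\in S$. Then*

$$\|\mathbf e_\omega\|_W^2\le Ne^{h^2|\omega|^2},\qquad \|\boldsymbol\xi\|_W^2\le\|\boldsymbol\xi\|^2+Nh^2.$$

*Proof* For $z\in\mathbb C^d$, let $\Phi(z)=\big(z^\beta/(h^{|\beta|}\sqrt{\beta!})\big)_{\beta\in\mathbb N^d}$. This is an entire map into the square-summable sequences, and $\langle\Phi(z),\Phi(z')\rangle=e^{\bar z\cdot z'/h^2}$. The operator $T\mathbf g=\sum_ig_ic_i\Phi(x_i)$ satisfies $T^*T=W$. The vectors $TV_j$ are thus orthogonal with squared norms $\mu_j$, and Bessel's inequality gives $\|T^*G\|_W\le\|G\|$ for every $G$.

Take $G(\zeta)=\sum_jc_j\Phi(x_j+h^2\zeta)$. Since the rows of $W$ sum to one,

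$$(T^*G(\zeta))_i=e^{\zeta\cdot x_i},\qquad \langle G(\zeta),G(\zeta')\rangle=\sum_{i,j}W_{ij}\,e^{\zeta'\cdot x_i+\bar\zeta\cdot x_j+h^2\bar\zeta\cdot\zeta'}.$$

The choice $\zeta=\zeta'=\mathrm i\omega$ proves the first bound. Differentiating at $0$ gives $T^*\partial_sG(0)=\boldsymbol\xi$ and $\|\partial_sG(0)\|^2=\boldsymbol\xi^TW\boldsymbol\xi+Nh^2$, which proves the second. □

Part (a) of the next proposition adapts the usual Taylor argument [1] to the rescaled kernel.

**Proposition 2** *(a) Suppose that $|x_i|^2\le\rho h^2$ for all $i$. For $k\ge1$, put $D_k=\binom{k-1+d}{d}$ and $\delta_k=e^\rho\rho^k/k!$. Then $\mu_j\le\delta_k$ for all $j>D_k$.*

*(b) If the patches can be divided into $g$ groups of diameter at most $D$, then $\operatorname{tr}W\le g\,e^{D^2/2h^2}$.*

*Proof* (a) Let $T_k(t)=\sum_{l<k}t^l/l!$. We have $1-e^{-t}T_k(t)=\int_0^te^{-s}s^{k-1}ds/(k-1)!$, which has modulus at most $\delta_k$ for $|t|\le\rho$. Hence

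$$W'_{ij}:=c_ic_jT_k(x_i\cdot x_j/h^2)\quad\text{satisfies}\quad|W'_{ij}-W_{ij}|\le\delta_kW_{ij}. \tag{6}$$

The symmetric matrix $W-W'$ has absolute row sums at most $\delta_k$, hence norm at most $\delta_k$. The rank of $W'$ is at most the number $D_k$ of monomials of degree less than $k$. Weyl's inequality concludes.

(b) In a group $Q$, choose $i$ with $a_i$ maximal. Row $i$ gives $1\ge e^{-D^2/2h^2}a_i\sum_{j\in Q}a_j\ge e^{-D^2/2h^2}\sum_{j\in Q}W_{jj}$. Sum over the groups. □

### 2.3 Two filters without an oracle

In the non-oracle case we assume that

$$1\le d\le\frac{\ell}{3\log\ell}, \tag{7}$$

and we set

$$\tau=e^{-d\ell^2\log\ell},\qquad m=(3\ell)^{2d},\qquad \Delta=\frac{dm\ell}{N}.$$

Under (7), $\Delta\le N^{-1/3+o(1)}$.

The *blind filter* is $\hat{\mathbf u}^\circ=\Pi_\tau\tilde{\mathbf u}$, where $\Pi_\tau$ comes from $W(\tilde{\mathbf u},S_r^\circ)$. It has the form (1) with $\lambda_j\in\{0,1\}$, and does not use $\sigma$. Omitting the central pixel is an established device [5,2]. It does not make $W$ independent of the noise, so (3) does not apply.

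The *split filter* uses $\sigma$ and an auxiliary independent vector $\mathbf z\sim\mathcal N(0,\sigma^2I_N)$. With $\eta=(m/dN)^{1/4}$, put $\mathbf u^+=\tilde{\mathbf u}+\eta\mathbf z$ and $\mathbf u^-=\tilde{\mathbf u}-\mathbf z/\eta$, as in [16]. The estimator is $\hat{\mathbf u}^{\rm s}=\Pi_\tau\mathbf u^-$, where $\Pi_\tau$ comes from $W(\mathbf u^+,S_r)$.

We compare both with the best patch rule chosen with knowledge of $\mathbf u$:

$$R_S(\mathbf u,\sigma)=\inf_{f:\mathbb R^d\to\mathbb R}\frac1N\sum_i\mathbb E\big(f(P_i\tilde{\mathbf u})-u_i\big)^2.$$

Let $\varphi_\sigma$ be the centered Gaussian density with covariance $\sigma^2I$. The infimum is attained by the posterior mean at a uniformly random pixel,

$$f(y)=\frac{\sum_iu_i\varphi_\sigma(y-P_i\mathbf u)}{\sum_i\varphi_\sigma(y-P_i\mathbf u)}. \tag{8}$$

## 3 Asymptotic analysis

### 3.1 Exact rate in the $W$-oracle case

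**Theorem 1 (Oracle rate)** *Fix $r\ge0$ and $h,\sigma>0$, and let $d=(2r+1)^2$. Let $V$ be any orthonormal eigenbasis of $W(\mathbf u,S_r)$, ordered by decreasing eigenvalue. The positive constants below depend only on $r,h,\sigma$, and on $M$ in (i).*

*(i) If $\|\mathbf u\|\le M\sqrt N$, then $\mathrm{MSE}^\star\le CN^{-1/(d+2)}$.*

*(ii) Uniformly over $\mathbf u\in[0,1]^\Omega$, we have $|b_j|\le C\sqrt N\exp(-cj^{1/d}\log j)$ and*

$$\mathrm{MSE}^\star\le\mathrm{MSE}(\Pi_{1/N}\tilde{\mathbf u}\,|\,\mathbf u)\le\Big(\frac{\sigma^2}{d!}+o(1)\Big)\frac1N\Big(\frac{\log N}{\log\log N}\Big)^d.$$

*(iii) For every large $n$ there is an image $\mathbf u\in[0,1]^\Omega$ such that, for every choice of $V$,*

$$\mathrm{MSE}^\star\ge\frac cN\Big(\frac{\log N}{\log\log N}\Big)^d.$$

By (i), hypothesis (2) can be deleted from Theorem 2 of [10] in this basis. By (ii) and (iii), a fixed spectral cutoff already has the same worst-case order as the $\lambda$-oracle.

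*Proof* Since $0\in S_r$, Proposition 1 applies to $\boldsymbol\xi=\mathbf u$:

$$\sum_jb_j^2/\mu_j\le\|\mathbf u\|^2+Nh^2. \tag{9}$$

(i) We have $\sum_i|x_i|^2\le dM^2N$, so at most $dM^2N/L^2$ patches lie outside $[-L,L]^d$. Treat these as singletons, and group the others by unit cubes. With $L=N^{1/(d+2)}$, Proposition 2(b) gives $\operatorname{tr}W\le CN^{d/(d+2)}$. By (9) and Cauchy–Schwarz, $\|\mathbf b\|_1^2\le N(M^2+h^2)\operatorname{tr}W$. Now use (4).

(ii) Apply Proposition 2(a) with $\rho=d/h^2$. For $j\ge2$ and $k=\lfloor(j-1)^{1/d}\rfloor$ we have $D_k\le k^d<j$. Thus $b_j^2\le N(1+h^2)\delta_k$, which gives the decay by Stirling's formula.

The least $k$ with $\delta_k\le1/N$ is equivalent to $\ell/\log\ell$. For this $k$, $\operatorname{rank}\Pi_{1/N}\le D_k\sim k^d/d!$. By (3), (5) and (9), the error of $\Pi_{1/N}\tilde{\mathbf u}$ is at most $(1+h^2+\sigma^2D_k)/N$.

(iii) This follows from (4) and Proposition 3 in Appendix A. □

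### 3.2 Removing both oracles

**Theorem 2 (Non-oracle error)** *Fix $h,\sigma>0$. There are $C$ and $N_0$, depending only on $h$ and $\sigma$, such that the following holds for all $N\ge N_0$, all $\mathbf u\in[0,1]^\Omega$ and all patch sizes satisfying (7).*

*(i) For the blind filter, with $S=S_r^\circ$,*

$$-C\sqrt\Delta\le\mathrm{MSE}(\hat{\mathbf u}^\circ|\mathbf u)-R_S(\mathbf u,\sigma)\le C\Delta.$$

*(ii) For the split filter, with $S=S_r$,*

$$\mathrm{MSE}(\hat{\mathbf u}^{\rm s}|\mathbf u)\le R_S(\mathbf u,\sigma)+C\sqrt\Delta.$$

The proof rests on four lemmas. The first shows that the leading eigenvectors, although random, are described by a small deterministic class of patch rules. The second bounds the bias, the third bounds the variance, and the fourth gives the lower bound.

In these lemmas, $\mathbf u\in[0,1]^\Omega$, (7) holds and $N$ is large. We write $y_i=P_i\tilde{\mathbf u}$, and $\Pi$ for the projector $\Pi_\tau$ of $W(\tilde{\mathbf u},S)$. All constants and thresholds on $N$ are uniform for $\sigma$ in a compact subset of $(0,\infty)$.

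Let $\mathcal E=\{\|\epsilon\|_\infty\le4\sigma\sqrt\ell\}$ and $L=1+4\sigma\sqrt\ell$. Then $\mathbb P(\mathcal E^c)\le2N^{-7}$, and on $\mathcal E$ every $y_i$ lies in $[-L,L]^d$. We write $[t]$ for the point of $[-1,1]$ nearest to $t$.

**Lemma 1 (Structure of the leading eigenspace)** *On $\mathcal E$, $\operatorname{rank}\Pi\le m$. Moreover, there is a deterministic countable class $\mathcal F$ of measurable functions $\mathbb R^d\to[-1,1]$ such that:*

*(a) $\mathcal F$ has at most $N^{5m}$ distinct restrictions to any set of at most $N$ points;*

*(b) on $\mathcal E$, for every $\mathbf v\in\operatorname{ran}\Pi$ with $\|\mathbf v\|\le N$, some $\phi\in\mathcal F$ satisfies $\max_i|\phi(y_i)-[v_i]|\le2/N$.*

*Proof* Take $\rho=dL^2/h^2\le Cd\ell$ and $k=\lceil3d\ell^2\rceil$ in Proposition 2(a). Then

$$\delta_k\le e^{Cd\ell}(C/\ell)^k\le\tau^2,\qquad D_k\le\big(e(3\ell^2+1)\big)^d\le m.$$

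This proves the rank bound. Let $\mathcal F$ consist of the functions

$$\phi_{p,q}(x)=-1+\tfrac1N\,\#\{t\in\mathbb Z:\ -N<t\le N,\ Np(x)\ge tq(x)\},$$

where $p,q$ are polynomials of degree less than $k$ with rational coefficients. Wherever $q>0$, we have $|\phi_{p,q}-[p/q]|\le1/N$.

A restriction to $N$ points is determined by $2N^2$ homogeneous linear inequalities in at most $2m$ coefficients. Homogeneous half-spaces of $\mathbb R^{2m}$ have VC dimension $2m$. By the Sauer–Shelah lemma, there are at most $(2N^2+1)^{2m}\le N^{5m}$ restrictions. This is (a).

For (b), write $\mathbf v=W\mathbf g$ with $\|\mathbf g\|\le N/\tau$, and put

$$p(x)=\sum_jc_jg_jT_k(x\cdot y_j/h^2),\qquad q(x)=\sum_jc_jT_k(x\cdot y_j/h^2).$$

By (6), $|c_iq(y_i)-1|\le\tau^2$ and $|c_ip(y_i)-v_i|\le N\tau$. Hence $q(y_i)>0$ and $|p(y_i)/q(y_i)-v_i|\le4N\tau<1/N$. These strict inequalities survive a small perturbation that makes the coefficients rational. □

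**Lemma 2 (Bias)** $\ \frac1N\mathbb E\|(I-\Pi)\mathbf u\|^2\le R_S(\mathbf u,\sigma)+1/N$.

*Proof* Let $f$ be the rule (8), so $0\le f\le1$. After cancelling a common factor, its denominator is a positive combination of the functions $e^{y\cdot P_i\mathbf u/\sigma^2}$. Give one coordinate of $y$ an imaginary part of modulus at most $\sigma^2$. Each term then has argument in $[-1,1]$. So $f$ is holomorphic in that coordinate on this strip, with $|f|\le1/\cos1<2$.

Define

$$\chi(t)=\int_{-2L}^{2L}\varphi_\sigma(t-s)\,ds,\qquad F(y)=f(y)\prod_{s\in S}\chi(y_s).$$

We have $\int\chi=4L$ and $|\chi(t+\mathrm it')|\le e^{t'^2/2\sigma^2}\chi(t)$. Also $0\le1-\chi\le2N^{-8}$ on $[-L,L]$, so $|F-f|\le N^{-2}$ on $[-L,L]^d$.

Let $\hat F(\omega)=(2\pi)^{-d}\int F(y)e^{-\mathrm i\omega\cdot y}dy$. Shifting the contour by $\sigma^2$ in the coordinate where $|\omega_s|$ is largest gives $|\hat F(\omega)|\le CL^de^{-\sigma^2|\omega|_\infty}$. Therefore, by (7),

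$$\int|\hat F(\omega)|e^{\sigma^2|\omega|_\infty/2}d\omega\le CL^d\,d!\,(4/\sigma^2)^d\le C\ell^{2d}\le N. \tag{10}$$

By Fourier inversion, $\mathbf F=(F(y_i))_i$ equals $\int\hat F(\omega)\mathbf e_\omega\,d\omega$. Put $B=6\ell/\sigma^2$. By (10), the region $|\omega|_\infty>B$ contributes a vector of norm at most $N^{-2}\sqrt N$. For $|\omega|_\infty\le B$, Proposition 1 and (5) give

$$\|(I-\Pi)\mathbf e_\omega\|\le\sqrt{N\tau}\,e^{h^2dB^2/2}\le N^{-3}\sqrt N.$$

Using (10) again, $\|(I-\Pi)\mathbf F\|\le2N^{-2}\sqrt N$. Thus, on $\mathcal E$,

$$N^{-1/2}\|(I-\Pi)\mathbf u\|\le N^{-1/2}\|\mathbf u-(f(y_i))_i\|+3N^{-2}.$$

Both normalized norms are always at most one. Squaring and taking expectations gives the bound $R_S(\mathbf u,\sigma)+CN^{-2}$. □

**Lemma 3 (Variance)** *If $S=S_r^\circ$, then $\mathbb E\|\Pi\epsilon\|^2\le Cdm\ell$.*

*Proof* Join $i$ and $j$ when $j-i\in S$. This graph has degree $d$ and no loops, so $\Omega$ can be divided into at most $d+1$ independent sets $Q$. For each of them, $(y_i)_{i\in Q}$ is independent of $\epsilon_Q=(\epsilon_i)_{i\in Q}$.

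Let $Z_Q$ be the maximum of $|\langle\mathbf w,\epsilon_Q\rangle|/\|\mathbf w\|$ over the nonzero vectors $\mathbf w=(\phi(y_i))_{i\in Q}$, $\phi\in\mathcal F$. Given $(y_i)_{i\in Q}$, this is the largest modulus of at most $N^{5m}$ variables with law $\mathcal N(0,\sigma^2)$. Hence $\mathbb EZ_Q^2\le Cm\ell$.

On $\mathcal E$, let $\mathbf v$ be a unit vector of $\operatorname{ran}\Pi$. Lemma 1 provides $\mathbf w=(\phi(y_i))_{i\in\Omega}$ with $\|\mathbf w-\mathbf v\|\le2/\sqrt N$, so $\|\mathbf w\|\le2$. Then

$$\langle\mathbf v,\epsilon\rangle\le\sum_QZ_Q\|\mathbf w_Q\|+\frac{2\|\epsilon\|}{\sqrt N}\le2\Big(\sum_QZ_Q^2\Big)^{1/2}+\frac{2\|\epsilon\|}{\sqrt N}.$$

The supremum of the left side over $\mathbf v$ is $\|\Pi\epsilon\|$. Square and take expectations. The complement of $\mathcal E$ contributes at most $\mathbb E\|\epsilon\|^2\mathbf 1_{\mathcal E^c}\le CN^{-5/2}$. □

**Lemma 4 (Lower bound)** *If $S=S_r^\circ$, then $\mathrm{MSE}(\Pi\tilde{\mathbf u}|\mathbf u)\ge R_S(\mathbf u,\sigma)-C\sqrt\Delta$.*

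*Proof* Put $X_i(\phi)=(\phi(y_i)-u_i)^2\in[0,4]$. On $\mathcal E$ we have $\|\Pi\tilde{\mathbf u}\|\le N$, so Lemma 1(b) applies. Clipping to $[-1,1]$ does not increase the error, and replacing the clipped value by $\phi(y_i)$ changes each squared error by at most $8/N$. Accounting for $\mathcal E^c$, we get

$$\mathbb E\|\Pi\tilde{\mathbf u}-\mathbf u\|^2\ge\mathbb E\inf_{\phi\in\mathcal F}\sum_iX_i(\phi)-9.$$

For each fixed $\phi$, $\sum_i\mathbb EX_i(\phi)\ge NR_S(\mathbf u,\sigma)$.

Since $|S-S|\le(4r+1)^2\le4d$, we can divide $\Omega$ into at most $4d$ sets $Q$, within each of which the patches are disjoint and hence independent. For a finite set $A$ of vectors, the Rademacher average $\mathbb E\max_{a\in A}\sum_i\pm a_i$ is at most $\max_A\|a\|\sqrt{2\log|A|}$ [4]. Symmetrization and Lemma 1(a) therefore give

$$\mathbb E\sup_\phi\sum_{i\in Q}\big(\mathbb EX_i(\phi)-X_i(\phi)\big)\le8\sqrt{10\,|Q|\,m\ell}.$$

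The sum of these bounds is at most $C\sqrt{dNm\ell}=CN\sqrt\Delta$. □

*Proof of Theorem 2* Since $\|\Pi\tilde{\mathbf u}-\mathbf u\|^2=\|(I-\Pi)\mathbf u\|^2+\|\Pi\epsilon\|^2$, part (i) follows from Lemmas 2, 3 and 4.

For (ii), the jointly Gaussian vectors $\epsilon+\eta\mathbf z$ and $\epsilon-\mathbf z/\eta$ are uncorrelated, hence independent. So (3) holds conditionally on $\mathbf u^+$, with noise variance $\sigma^2(1+\eta^{-2})$. Apply Lemmas 1 and 2 to $\mathbf u^+$, whose noise level is $\sigma_+=\sigma\sqrt{1+\eta^2}\le\sqrt2\sigma$. The expected rank is at most $2m$, so

$$\mathrm{MSE}(\hat{\mathbf u}^{\rm s}|\mathbf u)\le R_S(\mathbf u,\sigma_+)+\frac1N+\frac{4\sigma^2m}{\eta^2N}.$$

On $\mathbb R^d$ we have $\varphi_{\sigma_+}\ge(1+\eta^2)^{-d/2}\varphi_\sigma$. These two laws are thus within $d\eta^2/2$ in total variation. The loss of the rule (8) lies in $[0,1]$, whence $R_S(\mathbf u,\sigma_+)\le R_S(\mathbf u,\sigma)+d\eta^2/2$. Finally, $d\eta^2=m/(\eta^2N)\le\sqrt\Delta$. □

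### 3.3 Necessary and sufficient conditions of convergence

We first check that omitting the central pixel costs at most a constant factor.

**Lemma 5** *Let $\mathbf u\in[0,1]^\Omega$ have empirical variance $\operatorname{Var}\mathbf u$. Then*

$$R_{S_r}\le R_{S_r^\circ}\le e^{1/4\sigma^2}R_{S_r},\qquad R_S\ge e^{-d/4\sigma^2}\operatorname{Var}\mathbf u.$$

*Proof* Let $(A,X)$ be random in $[0,1]\times[0,1]^k$, with independent copy $(A',X')$. Let $Y$ be $X$ plus independent $\mathcal N(0,\sigma^2I)$ noise, and let $p$ be its density. Then

$$\mathbb E\operatorname{Var}(A|Y)=\tfrac12\,\mathbb E\Big[(A-A')^2\int\frac{\varphi_\sigma(y-X)\varphi_\sigma(y-X')}{p(y)}dy\Big].$$

By Cauchy–Schwarz, the integral is at least

$$\Big(\int\sqrt{\varphi_\sigma(y-X)\varphi_\sigma(y-X')}\,dy\Big)^2=e^{-|X-X'|^2/4\sigma^2}.$$

Hence $\mathbb E\operatorname{Var}(A|Y)\ge e^{-k/4\sigma^2}\operatorname{Var}A$.

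Let $i$ be a uniformly random pixel. Taking $A=u_i$ and $X=P_i\mathbf u$ gives the last claim. Taking $A=X=u_i$, conditionally on the noisy punctured patch, gives $R_{S_r}\ge e^{-1/4\sigma^2}R_{S_r^\circ}$. The remaining inequality holds because $S_r^\circ\subset S_r$. □

For an infinite image $\mathbf U:\mathbb Z^2\to[0,1]$, let $\mathbf u^N$ be its restriction to $\{1,\dots,n\}^2$, identified with $\Omega$. In the rest of this section both filters use radii $r_N\to\infty$ with $(2r_N+1)^2\le\ell/(3\log\ell)$.

If $\mathbf U$ has finitely many gray levels, let $H_w(\mathbf u^N)$ be the Shannon entropy, in nats, of a uniformly placed $w\times w$ block. We set $\mathsf H(\mathbf U)=\inf_w\limsup_NH_w(\mathbf u^N)/w^2$.

**Corollary 1 (Individual images)** *Let $\mathbf U:\mathbb Z^2\to[0,1]$. The error of the blind filter tends to zero if and only if $R_{S_{r_N}}(\mathbf u^N,\sigma)\to0$. This holds for every $\sigma$ if $\mathbf U$ has finitely many gray levels and $\mathsf H(\mathbf U)=0$.*

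*Proof* The equivalence follows from Theorem 2(i) and Lemma 5.

For a square-integrable random vector $X$ and an independent standard Gaussian vector $Z$, the I-MMSE identity [9] states that

$$I(X;\sqrt sX+Z)=\tfrac12\int_0^s\mathbb E\big|X-\mathbb E[X|\sqrt tX+Z]\big|^2dt.$$

The integrand is nonincreasing. For finitely valued $X$ we deduce

$$\mathbb E\big|X-\mathbb E[X|X+\sigma Z]\big|^2\le2\sigma^2H(X). \tag{11}$$

Apply this to a uniformly placed block of side $w\le r_N+1$. Each coordinate of the conditional mean is a function of the noisy patch around the corresponding pixel, and that pixel is uniformly distributed. Thus $w^2R_{S_{r_N}}\le2\sigma^2H_w(\mathbf u^N)$. □

Now let $\mathbf U$ be a stationary random field, and let $\tilde{\mathbf U}$ be $\mathbf U$ plus independent white Gaussian noise on $\mathbb Z^2$. The Bayes error is $\mathsf e(\sigma)=\mathbb E(U_0-\mathbb E[U_0|\tilde{\mathbf U}])^2$. By stationarity, no estimator has a smaller error on average over $\mathbf U$, even if it knows the law of $\mathbf U$.

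**Corollary 2 (Stationary fields)** *Let $\mathbf U$ be any stationary field with values in $[0,1]$, and average all errors over $\mathbf U$.*

*(i) The error of the split filter tends to $\mathsf e(\sigma)$.*

*(ii) The error of the blind filter has upper limit at most $e^{1/4\sigma^2}\mathsf e(\sigma)$. It tends to zero if and only if the error of some sequence of estimators does.*

*(iii) If $\mathbf U$ has finitely many gray levels, the error of the blind filter tends to zero for every $\sigma$ if and only if $\mathbf U$ has zero entropy rate.*

*Proof* Let $\mathsf e_r$ be the Bayes error given the noisy patch $S_r$. By martingale convergence, $\mathsf e_r\downarrow\mathsf e(\sigma)$. At most $4rn$ patches of radius $r$ wrap around the torus. Hence $\mathbb ER_{S_{r_N}}(\mathbf u^N,\sigma)\le\mathsf e_r+4r/n$ once $r_N\ge r$. Theorem 2 and Lemma 5 now give (i) and (ii).

If the entropy rate is zero, (11) applied to large blocks gives $\mathsf e(\sigma)=0$. Conversely, suppose the error vanishes at noise level $\sigma$. Rounding to the nearest gray level then errs on a vanishing expected fraction of the pixels. Fano's inequality, applied pixel by pixel, gives $H(\mathbf u^N|\tilde{\mathbf u}^N)=o(N)$. Since each pixel has variance at most $\frac14$, we also have $I(\mathbf u^N;\tilde{\mathbf u}^N)\le\frac N2\log(1+\frac1{4\sigma^2})$. The entropy rate is therefore at most $1/(8\sigma^2)$. Let $\sigma\to\infty$. □

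## 4 Discussion of specific cases

### 4.1 Keeping the central pixel

One might simply build $W(\tilde{\mathbf u},S_r)$ and apply hard or soft thresholding at $\sigma\sqrt{2\ell}$ in its eigenbasis. Proposition 1 now applies to $\boldsymbol\xi=\tilde{\mathbf u}$, and gives

$$\|\hat{\mathbf u}-\tilde{\mathbf u}\|^2\le2\sigma^2\ell\operatorname{rank}\Pi_\tau+\tau\big(\|\tilde{\mathbf u}\|^2+Nh^2\big).$$

For $\mathbf u\in[0,1]^\Omega$ and under (7), the expectation is $o(N)$ by Lemma 1. The error therefore tends to $\sigma^2$: asymptotically no noise is removed. The thresholding guarantee of [10, Corollary 2] does not transfer to this basis.

### 4.2 Fixed patches

For fixed $d$, Lemmas 4 and 5 show that the error of the blind filter is at least $e^{-d/4\sigma^2}\operatorname{Var}\mathbf u-o(1)$. Its patches must grow even for a nonconstant periodic image. With the $W$-oracle, a single pixel is enough.

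### 4.3 Textures, quantized images and fixed bases

A stationary Gaussian texture almost surely has bounded mean energy, by the ergodic theorem. Theorem 1(i) thus proves the convergence in the oracle NLM basis that was observed numerically in [10].

For images with a fixed number $q$ of gray levels, the oracle filter has rank at most $q^d$. Its range contains $\mathbf u$ by (9), so $\mathrm{MSE}^\star\le\sigma^2q^d/N$. Theorem 1(ii) is uniform in $q$. The extremal images of (iii) use a number of levels of order $\log N/\log\log N$.

Finally, suppose that a $[0,1]$-valued stationary field almost surely satisfies the hypotheses of [10, Theorem 2] in some nonrandom sequence of bases. Thresholding [10, Corollary 2], clipping and dominated convergence give $\mathsf e(\sigma)=0$. The blind filter with growing patches then has vanishing error, without knowing those bases.

## 5 Conclusion

The question behind this work was the following:

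> How much of the asymptotic performance of global denoising is due to the image, and how much to the oracle?

For the Gaussian NLM filter with a $W$-oracle, convergence requires only bounded mean energy, and we found the exact worst-case order for bounded images. Without an oracle, the image is decisive. On bounded images the blind filter converges exactly when the best patch rule does. On bounded stationary fields, with slowly growing patches, it converges exactly when some estimator does.

These results are asymptotic. The constants are large for usual patch sizes, and the cutoff $\tau$ is far below machine precision. We have not determined the leading constant in Theorem 1, and we do not claim that the remainders in Theorem 2 are optimal.

## A Images with many large oracle coefficients

**Proposition 3** *Fix $r\ge0$ and $h>0$, and let $d=(2r+1)^2$. There is $c>0$ such that, for every large $n$, some $\mathbf u\in[0,1]^\Omega$ has at least $c(\ell/\log\ell)^d$ coefficients with $|b_j|>1$ in every orthonormal eigenbasis of $W(\mathbf u,S_r)$.*

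We construct a large family of images that nearly share many eigenvectors, and show by counting that they cannot all be sparse on them.

We use Minami's estimate in the form of [7, (1.4)]. If $H$ is a fixed symmetric $J\times J$ matrix and $\omega_1,\dots,\omega_J$ are independent with densities at most $1$, then $H+\operatorname{diag}(\omega)$ has at least two eigenvalues in a given interval of length $s$ with probability at most $(Js)^2/2$.

*Proof* Put $k=\lfloor\varepsilon\ell/\log\ell\rfloor$ and $\theta=N^{-1/4}$. The letter $K$ denotes a quantity $k^{Ck}$, where $C$ depends only on $d,h$ and may change from line to line. Since $K\le N^{C\varepsilon}$, we can fix $\varepsilon>0$ so small that $K\sqrt\theta\to0$ for each of the finitely many $K$ below.

*Step 1: interpolation bounds.* We use the $q=2k+1$ gray levels $l/q$, $0\le l<q$. Divide the set $Z$ of all patches with these levels into three parts:

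- $Z_0$ contains the patches with at least one zero entry;
- $Z_1$ contains the other patches whose center has level $1\le l\le k$;
- $Z_2$ contains the remaining patches.

Then $J:=|Z_1|=|Z_2|=k(2k)^{d-1}$, and $|Z_0|\le dq^{d-1}\le J/4$ for large $N$.

Let $E=(e^{z\cdot z'/h^2})_{z,z'\in Z}$, let $X$ be the diagonal matrix of the central values $z_0$, and put $M=E^{-1}XE$. Write $M_{ab}$ for its $Z_a\times Z_b$ block. We claim that

$$\|E\|,\ \|E^{-1}\|,\ \|M\|,\ \|M_{21}^{-1}\|\le K. \tag{12}$$

The matrix $E$ is the $d$-th tensor power of the Vandermonde matrix $(\zeta_b^{\,l})_{l,b}$, with $\zeta_b=e^{b/(q^2h^2)}$. These nodes are bounded and $1/(q^2h^2)$-separated. The rows of the inverse matrix are the coefficients of the Lagrange polynomials $L_a$, which are at most $K$ in modulus. This gives the first three bounds.

Moreover, $M_{21}$ is the tensor product of an identity with the matrix $(\zeta_bL_a'(\zeta_b)/q)$, $k<a\le2k$, $1\le b\le k$. A combination $P=\sum_{a>k}t_aL_a$ factors as $\pi Q$, where $\pi(x)=\prod_{b=0}^k(x-\zeta_b)$ and $\deg Q<k$. We have $Q(\zeta_b)=P'(\zeta_b)/\pi'(\zeta_b)$ for $1\le b\le k$. Lagrange interpolation of $Q$ gives $|t_a|=|P(\zeta_a)|\le K\max_{1\le b\le k}|P'(\zeta_b)|$. This proves the last bound.

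*Step 2: a matrix with separated eigenvalues.* Let $B$ be the $Z_2\times Z_2$ block of the positive definite matrix $E^{-1}$. Let $T=\operatorname{diag}(t_z)$ with $t_z=\omega_z^{-1/2}$, where the $\omega_z$ are independent and uniform on $[1,2]$. By (12), the spectrum of $TBT$ lies in $[1/K_0,K_0]$ for some deterministic $K_0\le K$.

Suppose that two eigenvalues, counted with multiplicity, are within $\delta/2$ of each other. Both are then within $\delta$ of a point $\kappa$ in a fixed net of this interval with at most $2K_0/\delta$ points. The matrix

$$\operatorname{diag}(\omega)-B/\kappa=-\kappa^{-1}T^{-1}(TBT-\kappa)T^{-1}$$

consequently has two eigenvalues in $[-2K_0\delta,2K_0\delta]$. By Minami's estimate and a union bound, this has probability at most $16K_0^3J^2\delta$.

We may therefore fix $T$ so that the eigenvalues of $TBT$ are $1/K$-separated. Let $\psi_1,\dots,\psi_J$ be its orthonormal eigenvectors. Extend them by zero to $Z$, and let $\Gamma_0$ be $T$ extended by zero.

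*Step 3: stability of the scaling.* For an image with patches in $Z$, let $\nu_z$ be the frequency of the patch $z$. Put $\beta_z=N^{-1/2}\sum_{j:x_j=z}c_j$ and $F=E\beta$. The row-sum equations become

$$c_i=\frac1{\sqrt NF_{x_i}},\qquad \nu_z=\beta_zF_z.$$

The entries of $E$ lie in $[1,\Lambda]$, where $\Lambda=e^{d/h^2}$. Since $\sum_z\beta_zF_z=1$, we get $\|\beta\|_1\le1$ and $\Lambda^{-1/2}\le F_z\le\Lambda$.

For a second image, write $\beta-\beta'=\nu(1/F-1/F')+(\nu-\nu')/F'$. The first term has a nonpositive inner product with $F-F'$. Cauchy–Schwarz for the form $E$ then gives

$$\Lambda^{-1}\|F-F'\|_\infty^2\le(\beta-\beta')\cdot(F-F')\le\Lambda^{1/2}\|\nu-\nu'\|_1\|F-F'\|_\infty.$$

Thus

$$\|F-F'\|_\infty\le\Lambda^{3/2}\|\nu-\nu'\|_1. \tag{13}$$

*Step 4: the family of images.* Start from the zero image, and choose at least $N/(16d)$ disjoint square cells of side $2(2r+1)$ on a regular grid. To *insert* $z$ is to write it in the top left corner of an unused cell. A patch with no zero entry occurs exactly as often as it is inserted.

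Let $n_0=\lfloor N/(64d|Z|)\rfloor$. Insert each $z\in Z_0$ exactly $n_0$ times. Insert each $z\in Z_1$ any number of times between $n_0$ and $2n_0$. This uses at most half of the cells. Let $F'$ belong to the resulting image. Finally, insert each $z\in Z_2$ exactly $\lceil\sqrt N(F'_z/t_z)^2\rceil$ times, which needs only $O(J\sqrt N)$ further cells. We obtain $(n_0+1)^J\ge(N/K)^J$ images, with distinct vectors $(\nu_z)_{z\in Z_1}$.

Fix one of them. The last insertions change $\nu$ by $O(J/\sqrt N)$ in $\|\cdot\|_1$, so $\|F-F'\|_\infty\le CJ/\sqrt N$ by (13). Put $\Gamma=\operatorname{diag}(\theta F_z/\sqrt{\nu_z})$. On $Z_2$ its entries are $t_z+O(J/\sqrt N)$. Elsewhere they are $O(\theta\sqrt J)$, because $\nu_z\ge n_0/N$. Writing $\beta^{(a)}$ for the restriction of $\beta$ to $Z_a$, we have

$$\|\Gamma-\Gamma_0\|\le K\theta,\qquad \|\beta^{(2)}\|\le K\theta. \tag{14}$$

*Step 5: the coefficients.* The normalized indicators of the sets $\{i:x_i=z\}$ form an orthonormal basis of the range of $W$. In this basis, $W$ and $\mathbf u$ are

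$$\bar W=\theta^2\Gamma^{-1}E\Gamma^{-1},\qquad \bar{\mathbf u}=\theta\sqrt N\,\Gamma^{-1}XE\beta.$$

The matrix $A=\theta^2\bar W^{-1}=\Gamma E^{-1}\Gamma$ therefore satisfies $\theta A\bar{\mathbf u}=\Gamma M\beta$.

By (12) and (14), $A$ is within $K\theta$ of $\Gamma_0E^{-1}\Gamma_0$. The nonzero eigenvalues of the latter are $1/K$-separated from each other and from zero. By the Weyl and Davis–Kahan inequalities, $A$ has $J$ simple eigenvalues $0<\kappa_j\le K$ whose unit eigenvectors are within $K\theta$ of the $\psi_j$. Up to sign, these vectors belong to every orthonormal eigenbasis of $W$.

Relabel the corresponding coefficients of $\mathbf u$ as $b_1,\dots,b_J$. Then $\theta\kappa_jb_j=\langle\psi_j,\Gamma_0M\beta\rangle+O(K\theta)$, so

$$|b_j|\le1\quad\Longrightarrow\quad|\langle\psi_j,\Gamma_0M\beta\rangle|\le K\theta. \tag{15}$$

*Step 6: counting.* Suppose that every image in the family has at most $J/4$ indices $j\le J$ with $|b_j|>1$. By (15), the vector

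$$T\big(M_{20}\beta^{(0)}+M_{21}\beta^{(1)}+M_{22}\beta^{(2)}\big)$$

lies within $K\theta$ of the span of at most $J/4$ of the $\psi_j$. Solve for $\beta^{(1)}$, using (12) and (14). It follows that $\beta$ lies within $K\theta$ of one of at most $2^J$ subspaces of dimension at most $J/4+|Z_0|\le J/2$. These subspaces do not depend on the image.

Since $\|\beta\|\le1$, all the vectors $\beta$ are covered by $2^J(5/\theta)^{J/2}$ balls of radius $K\theta$. The map $\beta\mapsto\nu=(\beta_z(E\beta)_z)_z$ is $K$-Lipschitz on the unit ball, and $N\nu$ has integer entries. Each ball thus accounts for at most $(K\theta N)^J$ vectors $(\nu_z)_{z\in Z_1}$. Consequently

$$(N/K)^J\le2^J(5/\theta)^{J/2}(K\theta N)^J.$$

This says that $1\le K\sqrt\theta$, which is false for large $N$. Some image therefore has more than $J/4\ge c(\ell/\log\ell)^d$ coefficients with $|b_j|>1$. □
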